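# Provable Blind Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind sparse phase retrieval: recover $q$ signals of length $n$, all $s$-sparse in one *unknown* orthonormal basis, from $m$ phaseless linear projections of each. Every signal has its own Gaussian measurement matrix. Algorithms for this problem have been in use since 2016, but to our knowledge none has a recovery guarantee. We give a polynomial-time algorithm that achieves exact recovery with $m$ of order $s^2\log n$, the standard requirement when the basis is known.

The supports and variances of the coefficients may follow any distribution, and the coefficients are Gaussian given their variances. The basis need not be identifiable. If $\kappa$ bounds the dynamic range, then $m\ge Cs^2\log(n\kappa/\eta)$ and $q\ge(n\kappa/\eta)^C$ suffice to recover each signal with probability $1-O(\eta)$. The error decays geometrically, and neither $m$ nor $q$ depends on the target accuracy. For the linear version of the problem, blind compressed sensing, the same result holds with $m\ge C(s\log(en/s)+\log(n\kappa/\eta))$.

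## I. Introduction

Phase retrieval (PR) is the recovery of a signal $x^*\in\mathbb R^n$ from $m$ magnitudes $|\langle a_i,x^*\rangle|$. A general signal needs $m\ge n$. For an $s$-sparse signal and Gaussian $a_i$, efficient algorithms need only $m$ of order $s^2\log n$ [2]–[4]. All of these algorithms must be told the sparsifying basis.

Nayer, Narayanamurthy and Vaswani [1] identify this as a drawback of sparse priors, and use a low-rank prior instead. They measure each of many signals with an independent matrix. All the measurements can then be pooled to learn the subspace that the signals share, after which each signal poses only a small PR problem. However, $m$ must exceed the rank, and signals that are sparse in a common basis usually form a matrix of full rank.

This paper uses the pooling idea to remove the drawback from the sparse prior itself. We ask whether sparse PR can be solved exactly, in polynomial time and with the usual $m$, when the basis is unknown. Tillmann, Eldar and Mairal [5] introduced PR with an unknown dictionary. The linear version goes back to Gleichman and Eldar [8].

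### A. Problem Setting and Notation

Let $D^*=[d_1,\dots,d_n]$ be an unknown orthogonal matrix. We call its columns *atoms*. The signals and measurements are
$$
x_k^*=\sum_{j=1}^n\sigma_{kj}\,\xi_{kj}\,d_j,\qquad y_k=|A_k'x_k^*|,\qquad k=1,\dots,q. \tag{1}
$$
Here $'$ denotes transpose and $A_k=[a_{1k},\dots,a_{mk}]$ is $n\times m$ with $m\le n$. The $\xi_{kj}$ and the entries of the $A_k$ are independent standard Gaussians.

The *profiles* $\sigma_k\in\mathbb R_+^n$ are drawn independently of each other, and of the Gaussians, from an arbitrary unknown distribution $\mathcal P$. We assume only that
$$
\|\sigma_k\|\le1,\qquad 1\le|S_k|\le s,\qquad \sigma_{kj}\ge1/\kappa\ \text{ for } j\in S_k, \tag{2}
$$
where $S_k$ is the support of $\sigma_k$. The algorithm knows $s$ and $\kappa$.

The supports may be uniform, clustered, nested or tree structured. Some atoms may be rare, and others may always occur together. In the latter case $D^*$ need not be identifiable, but we still want the signals. Remark 2.2 covers deterministic profiles.

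The matrices must differ across signals. If $A_k=A$ for all $k$, then applying to $D^*$ any orthogonal map that fixes the columns of $A$ leaves the data unchanged.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{dist}(x,z)=\min(\|x-z\|,\|x+z\|)$. The distance from $x$ to the nearest $s$-sparse vector is $\mathrm{tail}_s(x)$. The matrix $\mathrm{off}(M)$ is $M$ with its diagonal set to zero. Given its profile, $x_k^*$ has covariance
$$\Sigma_k=\sum_j\sigma_{kj}^2d_jd_j'.$$
We drop the index $k$ for a generic draw from $\mathcal P$. The letter $C$ denotes numerical constants that may change between uses.

### B. Our Contributions and their Significance and Novelty

We develop an algorithm, BlindSPR, and prove that it solves (1) exactly from polynomially many signals (Theorem 2.1). We also obtain exact blind compressed sensing (Corollary 2.5) and a stable guarantee for compressible signals (Corollary 4.1).

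*1) Significance.* Not knowing the basis does not change the order of the number of measurements per signal. No signal is observed in full, and no starting estimate is supplied. We know of no earlier exact guarantee of this kind, even for linear measurements. Table I gives a comparison.

**Table I.** Recovery of sparse signals. The last two rows take $\kappa$ and $1/\eta$ polynomial in $n$.

| Work | Measurements | Dictionary | Guarantee |
|---|---|---|---|
| [2]–[4] | phaseless | known | exact, $m=O(s^2\log n)$ |
| [5]–[7] | phaseless | unknown | no recovery guarantee |
| [8] | linear | unknown, constrained | uniqueness under the constraints |
| [11] | missing entries | unknown, incoherent | approximate, needs full samples |
| Theorem 2.1 | phaseless | any unknown orthonormal basis | exact, $m=O(s^2\log n)$ |
| Corollary 2.5 | linear | any unknown orthonormal basis | exact, $m=O(s\log(en/s))$ |

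*2) Novelty.* We take the overall plan from [1]: pool the measurements for a spectral initialization, solve a small problem for each signal, and use estimated signs to update the shared unknown by least squares (LS). Two steps need new ideas.

First, a pooled second moment can be useless here, since $\mathbb E\,x^*x^{*\prime}$ may be a multiple of the identity. The fourth moment reveals only the symmetrization of $\mathbb E[\Sigma\otimes\Sigma]$. We show that trace minimization undoes this symmetrization whenever the covariances commute.

Second, the equations for the basis are degenerate, in a way that depends on $\mathcal P$. We discard a few signals so that each direction is either well determined or irrelevant to the remaining signals.

### C. Review of Related Work

*1) PR with an unknown dictionary.* The methods of [5]–[7] optimize jointly over signals and a dictionary, which may be overcomplete. Their theory concerns convergence of the iterations and does not show that the limit is correct.

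*2) Blind compressed sensing.* The authors of [8] use one measurement matrix and restore uniqueness by constraining the basis. Silva et al. [9] use several matrices, for signals in a union of disjoint subspaces. They prove uniqueness and convergence to a local optimum.

The closest work on the linear problem is by Aghagolzadeh and Radha [10]. They prove uniqueness for unconstrained dictionaries and analyze a polynomial-time iteration under a generative model. As far as we can tell, that analysis is local.

Nguyen, Soni and Hegde [11] learn incoherent overcomplete dictionaries from incomplete samples with uniform supports and $s\lesssim\sqrt n$. Their initialization needs fully observed signals, and they suggest that avoiding this would take higher moments. Hazan and Ma [12] allow worst-case coefficients. Their reconstruction is approximate, with a code length polynomial in the inverse accuracy.

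*3) Fully observed data.* Most exact dictionary learning results, beginning with [13], assume random supports. Awasthi and Vijayaraghavan [14] allow arbitrary supports when some randomly supported samples are also present.

Fourth-order cumulants separate independent sources [15]. Sources with varying or dependent variances are treated in [16], [17], using temporal structure. Diagonalizing a random combination of nearly commuting matrices is a known device, analyzed in [18]. Our convex program combines the Gram matrix representation of a polynomial [19] with trace minimization as in [20].

### D. Organization

Sec. II gives the algorithm and its guarantee. Sec. III proves the guarantee, with the lemmas proved in the Appendix. Sec. IV treats compressible signals, and Sec. V concludes.

## II. Blind Sparse PR: Algorithm and Guarantee

### A. The BlindSPR algorithm

*1) Main idea.* We first find an orthogonal matrix $U$ that nearly diagonalizes the covariances. The signals are nearly sparse in this basis, so a known-basis solver recovers them approximately. That is enough to read off their supports and the signs of their measurements without error. A system of bilinear equations remains, which we solve by repeated LS.

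*2) Initialization.* Let $\mathbb S$ be the space of symmetric $n\times n$ matrices, with the trace inner product. We identify a self-adjoint operator $K$ on $\mathbb S$ with the tensor satisfying $K(Z)_{ab}=\sum_{c,d}K_{abcd}Z_{cd}$ that is symmetric within each index pair. Then $\operatorname{tr}K=\sum_{a,b}K_{abab}$. Let $\mathrm{Sym}$ average a tensor over all permutations of its four indices. It is an orthogonal projection.

The object we want is
$$K^*=\mathbb E[\Sigma\otimes\Sigma],\qquad\text{that is,}\qquad K^*(Z)=\mathbb E[\langle\Sigma,Z\rangle\Sigma].$$
Its range is the subspace of $\mathbb S$ shared by all the covariances.

Split the measurements of signal $k$ into two halves. Let $H_k^{(1)}$ and $H_k^{(2)}$ be the averages of $\frac12y_{ik}^2(a_{ik}a_{ik}'-I)$ over the two halves. Pool the first $q_0$ signals into
$$
Y=\frac1{3q_0}\sum_{k=1}^{q_0}\mathrm{Sym}\big(H_k^{(1)}\otimes H_k^{(2)}\big). \tag{3}
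$$
We will see that $\mathbb EY=\mathrm{Sym}(K^*)$. We estimate $K^*$ by the semidefinite program
$$
\min\ \operatorname{tr}K\quad\text{subject to}\quad K\succeq0,\quad\|\mathrm{Sym}(K)-Y\|_F\le\gamma. \tag{4}
$$

*3) Details of the update.* The next $N$ signals form the *batch*. We say that a set $S$ *separates* the ordered pair $(i,j)$ if $i\notin S$ and $j\in S$.

We prune the batch as follows. While some pair is separated by at least one, but fewer than $R$, of the remaining signals' supports, we delete the signals that separate it. Let $\mathcal K$ be the surviving set, and let $\mathcal E$ be the set of pairs that its supports separate. Each pair causes at most one round of deletion, so at most $n^2R$ signals are deleted. Every pair in $\mathcal E$ is separated at least $R$ times.

Put $B_k=U'A_k$. We seek a dictionary $U(I+F)$ with $F$ supported on $\mathcal E$. The unknown is $\theta=(F,(b_k)_{k\in\mathcal K})$, with each $b_k$ restricted to the estimated support of signal $k$. We give $\theta$ the Euclidean norm of all its entries. The predicted signed measurements are
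$$f(\theta)_k=B_k'(I+F)b_k.$$
The derivative of $f$ at the starting point $\theta^0=(0,(b_k^0))$ is
$$J_0(F,h)_k=B_k'(Fb_k^0+h_k).$$

Given $\eta\in(0,0.1)$ and a large constant $C_0$, the parameters are
$$
L=\Big\lceil \frac{C_0n\kappa}{\eta}\Big\rceil,\quad R=L^3,\quad N=L^5,\quad\delta=L^{-25},\quad\gamma=\frac{\delta^4\eta^4}{3000\,n^7},\quad q_0=L^{220}. \tag{5}
$$

**Algorithm 1: BlindSPR**

1. Form $Y$. Find a feasible point $\hat K$ of (4) whose trace is within $\gamma$ of the minimum.
2. Draw a standard Gaussian $G\in\mathbb S$. Let $U$ be an orthonormal eigenbasis of $\hat K(G)$.
3. For each $k>q_0$, run the solver of Lemma 3.3 on $(y_k,B_k)$ for $\lceil20\log_2L\rceil$ iterations to get $\hat u_k$. Set $\hat S_k=\{j:|\hat u_{kj}|>L^{-8}\}$ and, entrywise, $z_k=y_k\circ\mathrm{sign}(B_k'\hat u_k)$.
4. Prune the batch using the sets $\hat S_k$. Let $b_k^0$ be $\hat u_k$ restricted to $\hat S_k$.
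5. With $z=(z_k)_{k\in\mathcal K}$, take the LS steps $\theta^{t+1}=\theta^t+J_0^\dagger(z-f(\theta^t))$ for $t=0,\dots,T-1$. Let $F^t$ be the matrix part of $\theta^t$.
6. For each $k>q_0+N$, let $\hat b_k$ minimize $\|z_k-B_k'(I+F^T)b\|$ over $b$ supported on $\hat S_k$. Output $\hat x_k^T=U(I+F^T)\hat b_k$.
7. Recover the first $q_0+N$ signals by repeating lines 1–6 with a disjoint training set.

### B. Guarantee

**Theorem 2.1.** *Assume (1) and (2), and set the parameters as in (5). Suppose that*
$$m\ge Cs^2\log L\qquad\text{and}\qquad q\ge L^{221}.$$
*Then, for each $k$, with probability (w.p.) at least $1-10\eta$,*
$$\mathrm{dist}(\hat x_k^T,x_k^*)\le2^{-T}\|x_k^*\|\quad\text{for all }T\ge0.$$
*The algorithm uses $(q+T)L^C$ arithmetic operations.*

*Suppose also that a support drawn from $\mathcal P$ separates each pair $i\ne j$ w.p. more than $\eta$. Then, w.p. at least $1-10\eta$, the matrix $U(I+F^T)$ converges geometrically to $D^*$, up to the order and scaling of its columns.*

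The proof is in Sec. III.

**Remark 2.2 (Deterministic profiles).** Let $\sigma_1,\dots,\sigma_q$ be any fixed profiles satisfying (2), and shuffle the signals. The training profiles, together with any one further profile, are within total variation distance $(q_0+N+1)^2/q$ of independent draws from the empirical distribution. So if $q\ge(q_0+N+1)^2/\eta$, the expected fraction of unrecovered signals is at most $12\eta$.

**Remark 2.3 (Some failures are unavoidable).** Suppose that half of the atoms are unused, except for one that appears w.p. $1/q$. With constant probability, exactly one signal uses this atom. The other signals locate it only within a space of dimension $n/2$. That signal is therefore not determined by $m<n/2$ measurements.

**Remark 2.4 (Other solvers).** The factor $s^2$ enters only through the known-basis solver of Lemma 3.3. The rest of the proof needs just $m\ge C(s+\log L)$. Any improvement to that lemma carries over to the blind problem.

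### C. Linear version: blind compressed sensing

When $y_k=A_k'x_k^*$, we use the linear solver of Lemma 3.3 and set $z_k=y_k$. The proof is otherwise unchanged, which gives the following.

**Corollary 2.5.** *With linear measurements, Theorem 2.1 holds for $m\ge C(s\log(en/s)+\log L)$.*

### D. Discussion of Proof Techniques and the Size of $q$

The reason that (4) works is short. Write tensors in the basis $D^*$ and take exact data. Symmetrization does not alter the entries $K_{iiii}$, so all feasible operators agree on them. The rest of the trace is $\sum_{i\ne j}K_{ijij}$. This sum is nonnegative when $K\succeq0$, and it is zero for $K^*$. Every minimizer is therefore supported on the diagonal matrices. On such operators $\mathrm{Sym}$ is injective, so the minimizer is $K^*$.

The exponent in $q$ is very large and has not been optimized. It arises because we require the initialization alone to reveal every support and sign in the batch. The theorem establishes polynomial-time solvability, and we do not claim that these parameter values are practical.

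## III. Proof of Theorem 2.1

### A. Overall lemmas and proof of Theorem 2.1

The first claim does not use sparsity.

**Claim 3.1 (Initialization).** *Assume only that $\|\sigma\|\le1$ and $m\ge2$. Let $\delta\in(0,1)$, define $\gamma$ from $\delta$ as in (5), and let $q_0\ge Cn^{18}\delta^{-8}\eta^{-9}$. Then, w.p. at least $1-3\eta$,*
$$
\mathbb E_\sigma\|\mathrm{off}(U'\Sigma U)\|_F^2\le\delta^2. \tag{6}
$$

Partition the atoms into *blocks*, where two atoms share a block if they belong to exactly the same batch supports. Call an orthogonal matrix $V$ *adapted* if, for every block, the columns of $V$ and of $D^*$ indexed by that block have the same span.

**Lemma 3.2 (An adapted basis near $U$).** *Suppose (6) holds with $\delta=L^{-25}$. Then, w.p. at least $1-\eta$ over the batch profiles, the atoms can be renumbered so that some adapted $V$ satisfies $\|V-U\|_F\le L^{-20}$. The numbering and $V$ depend on the random quantities only through $U$ and the batch profiles.*

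We use this numbering from now on and put $c_k=V'x_k^*$. If $S_k$ is a union of blocks, as it is throughout the batch, then $c_k$ is supported on $S_k$. Given $U$ and the profiles, it is then Gaussian, with covariance at least $\kappa^{-2}I$ on $S_k$ and of trace at most one.

The next lemma is a version of known results [2]–[4], [21]. We prove it to obtain the form we need.

**Lemma 3.3 (Known-basis solver).** *Fix $u\in\mathbb R^n$ and $p\in(0,1/2)$, and let $B$ be an $n\times m$ standard Gaussian matrix. Suppose that either*

- *$y=|B'u|$ and $m\ge Cs^2\log(n/p)$, or*
- *$y=B'u$ and $m\ge C(s\log(en/s)+\log(1/p))$.*

*There is a polynomial-time solver whose output $\hat u$ after $t$ iterations always satisfies $\|\hat u\|\le2\|y\|/\sqrt m$ and, w.p. at least $1-p$, satisfies*
$$\mathrm{dist}(\hat u,u)\le C\,\mathrm{tail}_s(u)+2^{-t}\|u\|.$$
*In the linear case the bound holds for $\|\hat u-u\|$.*

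**Lemma 3.4 (Supports and signs).** *Condition on $U$ and all profiles, with $V$ as in Lemma 3.2. Let $k>q_0$, and suppose $S_k$ is a union of blocks. Then, w.p. at least $1-4L^{-6}$, signal $k$ is* good, *meaning that:*

1. *$\|c_k\|\le L$, $\|B_k\|\le L$, and $\|B_k'h\|\ge\|h\|$ for all $h$ supported on $S_k$;*
2. *$\hat S_k=S_k$;*
3. *for some $e_k\in\{\pm1\}$, $z_k=e_kA_k'x_k^*$ and $\|\hat u_k-e_kc_k\|\le L^{-18}$.*

In the analysis, we define $\mathcal K$ and $\mathcal E$ by pruning the true supports, so they depend only on the profiles and the numbering. They agree with the algorithm's sets when all batch signals are good.

Call a set *closed* if every pair that it separates lies in $\mathcal E$. Each $S_k$ with $k\in\mathcal K$ is closed. No pair inside a block lies in $\mathcal E$, so closed sets are unions of blocks.

**Claim 3.5 (Descent).** *Condition on $U$ and the batch profiles, with $V$ as in Lemma 3.2. There is a matrix $F^*$ with $\|F^*\|_F\le4L^{-20}$ such that, for every closed $S$, the columns of $U(I+F^*)$ and of $D^*$ indexed by $S$ have the same span. Moreover, w.p. at least $1-2\eta$,*
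$$\|F^t-F^*\|_F\le2^{-t}L^{-15}\quad\text{for all }t\ge0.$$

**Lemma 3.6 (New supports are closed).** *W.p. at least $1-\eta$ over the batch, a new support drawn from $\mathcal P$ is closed w.p. at least $1-\eta$.*

*Proof of Theorem 2.1.* Since $q\ge2(q_0+N)$, line 7 lets us assume that $k>q_0+N$. The value of $q_0$ in (5) meets the requirement of Claim 3.1. Outside an event of probability
$$3\eta+\eta+2\eta+2\eta+4L^{-6}\le10\eta,$$
the conclusions of Claim 3.1, Lemma 3.2 and Claim 3.5 hold, $S_k$ is closed, and signal $k$ is good.

Then $e_kx_k^*=U(I+F^*)b^*$ for some $b^*$ supported on $S_k$, with $\|b^*\|\le2\|x_k^*\|$. Also $z_k=B_k'(I+F^*)b^*$. Put $\Delta=\|F^T-F^*\|$.

The LS matrix in line 6 has smallest singular value at least $1-L\|F^T\|\ge1/2$. Hence $\|\hat b_k-b^*\|\le2L\Delta\|b^*\|$, and
$$
\|\hat x_k^T-e_kx_k^*\|\le2\|\hat b_k-b^*\|+\Delta\|b^*\|\le10L\Delta\|x_k^*\|\le2^{-T}\|x_k^*\|.
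$$

Now suppose that each pair is separated w.p. more than $\eta$. On the event of Lemma 3.6, $\mathcal E$ must then contain every pair. So every singleton is closed, and Claim 3.5 gives the last assertion.

The semidefinite program and the eigendecomposition are needed only to inverse-polynomial accuracy. The remaining steps are sorting and linear algebra in dimension at most $L^C$. This gives the running time. ∎

### B. Proof of Claim 3.1

We need two lemmas.

**Lemma 3.7 (Trace minimization).** *If $\|Y-\mathrm{Sym}(K^*)\|_F\le\gamma/2$, then $\|\hat K-K^*\|_F\le26\sqrt{n\gamma}$.*

**Lemma 3.8 (Diagonalization).** *For fixed $\hat K$, w.p. at least $1-2\eta$ over $G$,*
$$\mathbb E_\sigma\|\mathrm{off}(U'\Sigma U)\|_F^2\le2n^3\eta^{-2}\|\hat K-K^*\|_F.$$

*Proof of Claim 3.1.* Given $x_k^*$, the matrices $H_k^{(1)}$ and $H_k^{(2)}$ are independent. Each has mean $x_k^*x_k^{*\prime}$ and mean squared Frobenius norm at most $Cn^2\|x_k^*\|^4$. The Gaussian fourth-moment formula gives
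$$\mathbb E[(x^*)^{\otimes4}\mid\sigma]=3\,\mathrm{Sym}(\Sigma\otimes\Sigma).$$
Hence $\mathbb EY=\mathrm{Sym}(K^*)$.

The summands of $Y$ are independent, because each signal has its own measurement matrix. Since $\mathbb E\|x^*\|^8\le105$, we get $\mathbb E\|Y-\mathbb EY\|_F^2\le Cn^4/q_0$. By Chebyshev's inequality, the hypothesis of Lemma 3.7 fails w.p. at most $Cn^4/(q_0\gamma^2)\le\eta$.

The two lemmas now bound the left side of (6) by $52n^3\eta^{-2}\sqrt{n\gamma}\le\delta^2$. ∎

### C. Proof of Claim 3.5

The first lemma shows that restricting $F$ to $\mathcal E$ leaves an exact solution available.

**Lemma 3.9 (An exact solution).** *There are matrices $H$ and $F^*$ such that $U(I+F^*)=VH$ and:*

1. *$F^*$ is supported on $\mathcal E$, and $\|F^*\|_F\le4L^{-20}$;*
2. *$H$ is invertible, and $\|H^{-1}-I\|\le4L^{-20}$;*
3. *for every closed $S$, $H$ maps the space of vectors supported on $S$ onto itself.*

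The second lemma pools one linear equation from each signal. For $k\in\mathcal K$, choose a unit vector $w_k\in\mathbb R^m$ orthogonal to the rows of $B_k$ indexed by $S_k$, as a function of those rows only. This is possible since $m>s$. Put $g_k=B_kw_k$. This vector vanishes on $S_k$, is standard Gaussian elsewhere, and is independent of $c_k$.

**Lemma 3.10 (Pooled equations).** *W.p. at least $1-\eta$, every $F$ supported on $\mathcal E$ satisfies*
$$\sum_{k\in\mathcal K}(g_k'Fc_k)^2\ge\|F\|_F^2.$$

*Proof of Claim 3.5.* The statement about spans follows from Lemma 3.9, since $V$ is adapted and closed sets are unions of blocks.

All batch signals are good w.p. at least $1-4/L\ge1-\eta$. Assume this and the event of Lemma 3.10. Put $b_k^*=e_kH^{-1}c_k$, which is supported on $S_k$, and $\theta^*=(F^*,(b_k^*))$. Then
$$f(\theta^*)_k=e_kA_k'Vc_k=z_k.$$
Also $\|b_k^0-b_k^*\|\le2L^{-18}$ for each $k$, so $\|\theta^0-\theta^*\|\le L^{-15}$.

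*Conditioning of the LS step.* Define $J(F,h)_k=B_k'(e_kFc_k+h_k)$. Since $w_k'J(F,h)_k=e_kg_k'Fc_k$, Lemma 3.10 gives $\|F\|_F\le\|J(F,h)\|$. Goodness then gives
$$
\|h\|\le\Big(\sum_k\|B_k'h_k\|^2\Big)^{1/2}\le\|J(F,h)\|+\sqrt N L^2\|F\|_F .
$$
Thus the smallest singular value of $J$ is at least $1/(2+L^{4.5})\ge2L^{-5}$. Moreover $\|J_0-J\|\le L\sqrt N L^{-18}\le L^{-14}$. So $J_0$ is injective and $\|J_0^\dagger\|\le L^5$.

*Contraction.* The derivative $\nabla f$ at $\theta=(F_1,b)$ differs from $J_0$ by the map
$$(F,h)\mapsto\big(B_k'(F(b_k-b_k^0)+F_1h_k)\big)_k,$$
whose norm is at most $L\|\theta-\theta^0\|$.

Suppose that $\|\theta^t-\theta^*\|\le L^{-15}$. The segment from $\theta^*$ to $\theta^t$ then lies within $2L^{-15}$ of $\theta^0$. We have
$$
\theta^{t+1}-\theta^*=J_0^\dagger\int_0^1\big[J_0-\nabla f(\theta^*+\tau(\theta^t-\theta^*))\big](\theta^t-\theta^*)\,d\tau .
$$
Therefore
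$$\|\theta^{t+1}-\theta^*\|\le2L^{-9}\|\theta^t-\theta^*\|\le\tfrac12\|\theta^t-\theta^*\|.$$
The claim follows by induction. ∎

## IV. Compressible Signals

Claim 3.1 needs neither exact sparsity nor a bounded dynamic range. It therefore gives a stable guarantee for every profile distribution.

**Corollary 4.1.** *Assume (1) with only $\|\sigma\|\le1$, and let $\epsilon\in(0,1/2)$. Compute $U$ as in Claim 3.1 with $\delta=\epsilon/n$. For a new signal $x^*$, output $\hat x=U\hat u$, where $\hat u$ results from $\lceil\log_2(1/\epsilon)\rceil$ iterations of the solver. Let $m$ satisfy the condition of Lemma 3.3 with $p=\epsilon^2$. Then, w.p. at least $1-3\eta$ over $U$,*
$$\mathbb E\big[\mathrm{dist}^2(\hat x,x^*)\mid U\big]\le C\big(\mathbb E\,\mathrm{tail}_s^2(\sigma)+\epsilon\big).$$

*Proof.* Given $\sigma$, the mean of $\mathrm{tail}_s^2(U'x^*)$ is at most the sum of the $n-s$ smallest diagonal entries of $U'\Sigma U$. By Weyl's inequality, this sum is at most
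$$\mathrm{tail}_s^2(\sigma)+n\|\mathrm{off}(U'\Sigma U)\|.$$
By (6), the last term has mean at most $\epsilon$.

Now apply Lemma 3.3 with $u=U'x^*$. On its failure event, the error is at most $\|x^*\|+2\|y\|/\sqrt m$, which has a bounded fourth moment. By Cauchy–Schwarz, that event contributes at most $C\epsilon$. ∎

## V. Conclusions and Future Work

Under model (1)–(2), sparse PR and compressed sensing in an unknown orthonormal basis can be solved exactly in polynomial time. The number of measurements per signal has the usual known-basis order, for every support distribution.

Three questions remain. The first is how far $q$ can be reduced. The second is whether the result extends to overcomplete dictionaries, whose covariances do not commute. The third is whether random signs can replace Gaussian coefficients.

## Appendix: Proofs of the Lemmas

### A. Simple facts

We use the following facts. The first two can be found in [21, Ch. 9].

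1. For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, w.p. at least $1-2e^{-t^2/2}$.
2. If $m\ge C\beta^{-2}(s\log(en/s)+\log(1/p))$, then, w.p. at least $1-p$, every submatrix $B_\Omega$ formed by at most $3s$ rows of $B$ satisfies $\|B_\Omega B_\Omega'/m-I\|\le\beta$.
3. For any vectors $a,b$, we have $\mathrm{dist}(a,b)\|b\|\le\sqrt2\,\|aa'-bb'\|_F$.

For the third fact, choose signs so that $a'b\ge0$. Then $\|a+b\|\ge\|b\|$, and $\|aa'-bb'\|_F^2\ge\frac12\|a-b\|^2\|a+b\|^2$.

### B. Proofs of the lemmas for Claim 3.1

*Proof of Lemma 3.7.* The operator $K^*$ is feasible, and $\operatorname{tr}K^*=\mathbb E\|\Sigma\|_F^2\le1$. Hence
$$\operatorname{tr}\hat K\le\operatorname{tr}K^*+\gamma\le2,\qquad\|\mathrm{Sym}(\hat K-K^*)\|_F\le2\gamma.$$

These quantities are invariant under an orthogonal change of basis, so write all tensors in the basis $D^*$. Let $\Pi$ project $\mathbb S$ onto the diagonal matrices. Then $K^*=\Pi K^*\Pi$ and $\operatorname{tr}K^*=\sum_iK^*_{iiii}$. Symmetrization preserves the entries with four equal indices, so $|\hat K_{iiii}-K^*_{iiii}|\le2\gamma$. Therefore
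$$\operatorname{tr}\big((I-\Pi)\hat K\big)=\operatorname{tr}\hat K-\sum_i\hat K_{iiii}\le3n\gamma.$$

Since $0\preceq\hat K\preceq2I$, this gives $\|(I-\Pi)\hat K\|_F^2\le6n\gamma$. It follows that
$$\|\hat K-\Pi\hat K\Pi\|_F\le2\sqrt{6n\gamma}.$$

The only nonzero entries of $E=\Pi\hat K\Pi-K^*$ have the form $E_{iijj}$. The entry $\mathrm{Sym}(E)_{iijj}$ equals $E_{iijj}/3$ for $i\ne j$, and equals $E_{iiii}$ for $i=j$. So
$$\|E\|_F\le3\|\mathrm{Sym}(E)\|_F\le6\gamma+6\sqrt{6n\gamma}.$$
In total, $\|\hat K-K^*\|_F\le6\gamma+8\sqrt{6n\gamma}\le26\sqrt{n\gamma}$. ∎

*Proof of Lemma 3.8.* We have $K^*(G)=\sum_i\mu_id_id_i'$, where $\mu_i=\langle K^*(d_id_i'),G\rangle$. For $i\ne j$, put $Z=d_id_i'-d_jd_j'$ and
$$\omega_{ij}=\mathbb E(\sigma_i^2-\sigma_j^2)^2=\langle Z,K^*(Z)\rangle.$$
The difference $\mu_i-\mu_j$ is centered Gaussian, with standard deviation $\|K^*(Z)\|_F\ge\omega_{ij}/\sqrt2$. By a union bound, w.p. at least $1-\eta$,
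$$|\mu_i-\mu_j|\ge\eta\,\omega_{ij}/n^2\quad\text{for all }i\ne j.$$
By Markov's inequality, w.p. at least $1-\eta$ we also have
$$\rho:=\|\hat K(G)-K^*(G)\|\le\|\hat K-K^*\|_F/\eta.$$

Let $u$ be a column of $U$ with eigenvalue $\lambda$, and put $u_j=d_j'u$. Then $\sum_j(\mu_j-\lambda)^2u_j^2\le\rho^2$. Choose $i$ with $\mu_i$ closest to $\lambda$, so that $|\mu_j-\mu_i|\le2|\mu_j-\lambda|$ for every $j$. By Cauchy–Schwarz,
$$
\mathbb E_\sigma\|\Sigma u-\sigma_i^2u\|^2=\sum_{j\ne i}\omega_{ij}u_j^2\le\frac{2n^2}{\eta}\sum_j|\mu_j-\lambda|u_j^2\le\frac{2n^2\rho}{\eta}.
$$
The corresponding column of $\mathrm{off}(U'\Sigma U)$ has norm $\min_a\|\Sigma u-au\|$. Summing over the $n$ columns proves the lemma. ∎

### C. Proofs of Lemmas 3.2, 3.3, 3.4 and 3.6

*Proof of Lemma 3.2.* For a column $u$ of $U$ and a batch signal $k$, put $\lambda=u'\Sigma_ku$ and $o_{uk}=\|\Sigma_ku-\lambda u\|$. By (6) and Markov's inequality, w.p. at least $1-\eta$,
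$$\sum_{u,k}o_{uk}^2\le N\delta^2/\eta.$$

Let $P_k$ project onto the range of $\Sigma_k$. The nonzero eigenvalues of $\Sigma_k$ are at least $\kappa^{-2}$. Set $P_{uk}=P_k$ if $\lambda\ge\kappa^{-2}/2$, and $P_{uk}=I-P_k$ otherwise. In both cases,
$$\|(I-P_{uk})u\|\le2\kappa^2o_{uk}.$$

These projections are all diagonal in the basis $D^*$. So $\prod_kP_{uk}$ is either zero or the projection onto the span of one block, and
$$\Big\|u-\prod_kP_{uk}u\Big\|^2\le\sum_k\|(I-P_{uk})u\|^2.$$
Let $W$ have the columns $\prod_kP_{uk}u$. Then
$$\|W-U\|_F\le2\kappa^2\delta\sqrt{N/\eta}\le L^{-20}/2.$$

In particular, $W$ is invertible. Columns of $W$ that lie in different block spans are orthogonal. Hence each column of $V=W(W'W)^{-1/2}$ stays in the same block span as the corresponding column of $W$.

Since $V$ is orthogonal, each block span contains as many of its columns as its dimension. Thus $V$ is adapted after renumbering the atoms. Finally, $V$ is the orthogonal matrix nearest to $W$, so $\|V-U\|_F\le2\|W-U\|_F$. ∎

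*Proof of Lemma 3.3.* The case $u=0$ is trivial, so scale to $\|u\|=1$. Write $u=c+e$, where $c$ is the best $s$-term approximation. We will choose a small constant $\beta$ and then a smaller constant $\alpha$. Each event below fails w.p. at most $p/10$ under the stated bound on $m$.

The solver ends by projecting onto the ball of radius $2\|y\|/\sqrt m$. We may assume that this radius lies in $[1,4]$, so the projection cannot increase the error. If $\|e\|>\alpha$, the final error is at most $5\le C\|e\|$. Assume therefore that $\|e\|\le\alpha$.

*Starting point.* Each entry of $\frac12y_i^2(a_ia_i'-I)$ has bounded variance, where $a_i$ is column $i$ of $B$. The mean of this matrix is $uu'$. Let $Z$ be the entrywise median of its averages over $C\log(n/p)$ groups of measurements. Then every entry of $Z-uu'$ has magnitude at most $\alpha/s$.

Let $\Omega$ index the $s$ largest diagonal entries of $Z$. Then
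$$\|u_\Omega\|^2\ge\|c\|^2-2\alpha,\qquad\|Z_{\Omega\Omega}-u_\Omega u_\Omega'\|_F\le\alpha.$$
Let $u^0u^{0\prime}$ be the best positive semidefinite approximation of $Z_{\Omega\Omega}$ of rank at most one, padded with zeros. Fact 3 gives $\mathrm{dist}(u^0,c)\le C\sqrt\alpha\le\beta^2$. Replacing $u$ by $-u$ if necessary, we have $\|u^0-c\|\le\beta^2$.

*Iteration.* Let $u^{t+1}$ keep the $s$ entries of largest magnitude in
$$u^t+\tfrac1mB\big(y\circ\mathrm{sign}(B'u^t)-B'u^t\big).$$
Assume the event of Fact 2, together with the following events:

- (a) $\|B'e\|\le2\sqrt m\|e\|$;
- (b) at most $2\beta m$ indices satisfy $|a_i'c|\le\beta\|c\|$;
- (c) every submatrix of $B$ with at most $2s$ rows and $3\beta m$ columns has norm at most $C\sqrt{m\beta\log(1/\beta)}$.

Events (a) and (b) follow from scalar concentration. Event (c) follows from Fact 1 and a union bound.

Suppose that $h=u^t-c$ has norm at most $\beta^2$. Write
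$$y\circ\mathrm{sign}(B'u^t)=B'c+r+\tilde r,\qquad r_i=|a_i'c|\,\mathrm{sign}(a_i'u^t)-a_i'c.$$
Then $\|\tilde r\|\le\|B'e\|$. The entry $r_i$ vanishes unless $|a_i'c|\le|a_i'h|$, and it always satisfies $|r_i|\le2|a_i'h|$.

Since $\|B'h\|^2\le2m\beta^4$, at most $\beta m$ indices satisfy $|a_i'h|>\beta\|c\|$. By (b), $r$ therefore has at most $3\beta m$ nonzero entries. By (c),
$$\|r\|\le C\sqrt{m\beta\log(1/\beta)}\,\|h\|.$$

Let $\Gamma$ be the union of the supports of $c$, $u^t$ and $u^{t+1}$. For small $\beta$, Fact 2 gives
$$
\begin{aligned}
\|u^{t+1}-c\|&\le2\big\|\big(h-\tfrac1mBB'h+\tfrac1mB(r+\tilde r)\big)_\Gamma\big\|\\
&\le2\beta\|h\|+\frac{3(\|r\|+\|\tilde r\|)}{\sqrt m}\le\tfrac12\|h\|+6\|e\|.
\end{aligned}
$$
If $12\alpha\le\beta^2$, the iterates stay within $\beta^2$ of $c$. Hence $\|u^t-u\|\le2^{-t}+13\|e\|$.

In the linear case, start from $u^0=0$ and use $y$ in place of $y\circ\mathrm{sign}(B'u^t)$. Then $r=0$, so the recursion holds for every $h$ and needs only Fact 2 and (a). ∎

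*Proof of Lemma 3.4.* The matrix $B_k$ is standard Gaussian and independent of $x_k^*$. Each of the following four events fails w.p. at most $L^{-6}$:

- property 1, by Fact 1 and $\mathbb E\|c_k\|^8\le105$;
- $|c_{kj}|\ge L^{-7}$ for all $j\in S_k$, since these entries have variance at least $\kappa^{-2}$;
- $|a_{ik}'x_k^*|\ge L^{-7}\|x_k^*\|$ for all $i$;
- the conclusion of Lemma 3.3 for $u=U'x_k^*$ and $p=L^{-6}$.

On their intersection, $\|u-c_k\|\le L^{-19}$, and so $\mathrm{tail}_s(u)\le L^{-19}$. For some sign $e_k$, the output $\hat u_k$ is then within $CL^{-19}\le L^{-18}$ of both $e_ku$ and $e_kc_k$. Thresholding at $L^{-8}$ therefore returns $S_k$.

Every entry of $B_k'u=A_k'x_k^*$ has magnitude at least $L^{-14}$, whereas $\|B_k'(\hat u_k-e_ku)\|\le L^{-17}$. So all the estimated signs are correct up to the common factor $e_k$. ∎

*Proof of Lemma 3.6.* The statement does not depend on the numbering, so use the original one. Fix a set $\mathcal E_0$ of ordered pairs. Suppose that a random support separates some pair outside $\mathcal E_0$ w.p. more than $\eta$. By the Chernoff bound, more than $\eta N/2\ge n^2R$ batch supports do so, except w.p. $e^{-\eta N/8}$.

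There are at most $2^{n^2}$ sets $\mathcal E_0$, and $2^{n^2}e^{-\eta N/8}\le\eta$. On the other hand, only deleted signals separate a pair outside $\mathcal E$, and there are at most $n^2R$ of them. So, w.p. at least $1-\eta$, $\mathcal E$ is not such a set $\mathcal E_0$. ∎

### D. Proofs of the lemmas for Claim 3.5

*Proof of Lemma 3.9.* Let $\mathcal A$ be the space of matrices that vanish on $\mathcal E$, and let $\Pi_{\mathcal A}$ be the orthogonal projection onto it. This space contains $I$. Put $Q=U'V$, so that $\|Q-I\|_F\le L^{-20}$.

On $\mathcal A$, the linear map $H\mapsto\Pi_{\mathcal A}(QH)$ is within $L^{-20}$ of the identity. Hence some $H\in\mathcal A$ satisfies $\Pi_{\mathcal A}(QH)=I$. From
$$H-I=-\Pi_{\mathcal A}\big((Q-I)H\big)$$
we get $\|H-I\|_F\le2L^{-20}$.

Set $F^*=QH-I$. Then $U(I+F^*)=VH$, and items 1 and 2 follow.

If $S$ is closed, then $H_{ij}=0$ whenever $i\notin S$ and $j\in S$. So $H$ maps the vectors supported on $S$ into the same space. Since $H$ is invertible, it maps onto that space. ∎

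*Proof of Lemma 3.10.* We may assume that $\mathcal E$ is nonempty. The matrix $g_kc_k'$ is supported on $\mathcal E$, so regard it as a vector $v_k\in\mathbb R^{\mathcal E}$. These vectors are independent, and $\mathbb E\|v_k\|^2\le n$. Moreover,
$$\mathbb E(g_k'Fc_k)^2\ge\kappa^{-2}\sum_{i\notin S_k,\ j\in S_k}F_{ij}^2.$$
Every pair in $\mathcal E$ is separated at least $R$ times. Therefore
$$M:=\sum_{k\in\mathcal K}\mathbb E\,v_kv_k'\succeq R\kappa^{-2}I.$$

Put $X_k=M^{-1/2}v_k$ and $\ell_k=\mathbb E\|X_k\|^2$. Then $\ell_k\le n\kappa^2/R$ and $\sum_k\ell_k=|\mathcal E|\le n^2$.

Each coordinate of $X_k$ is a bilinear form in two independent Gaussian vectors. Its fourth moment is therefore at most nine times its squared second moment. By Cauchy–Schwarz, $\mathbb E\|X_k\|^4\le9\ell_k^2$. Hence
$$\mathbb E\Big\|\sum_kX_kX_k'-I\Big\|_F^2\le9\sum_k\ell_k^2\le\frac{9n^3\kappa^2}{R}.$$

By Markov's inequality, $\sum_kX_kX_k'\succeq I/2$ except w.p. $36n^3\kappa^2/R\le\eta$. On this event, $\sum_kv_kv_k'\succeq M/2\succeq I$. ∎
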